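# Predictive Performance Comparison of Decision Policies with Bounded Review Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing a proposed decision policy with a human status quo requires outcomes that the status quo never revealed. Regret intervals usually fill this gap with a sensitivity parameter that the data cannot check. We determine what can be learned instead from at most $M$ second opinions per case, none of which changes a decision.

Our main result gives matching upper and lower bounds on the sample complexity for every overlap profile, under arbitrary confounding. Two explicit quantities $S$ and $V$ govern accuracy of order $\varepsilon$. If $M$ is below a constant multiple of $S$, no amount of data suffices. Above another multiple, the number of cases required is of order $V/\varepsilon^2+(S^2/\varepsilon)\exp(\Theta(S^2/M))$. The first term is the cost to an analyst who observes the confounder. One interval attains this bound for all profiles, and its finite-sample coverage needs neither a sensitivity model nor positivity. We also give the sharp uncertainty set in closed form, and its exact worst-case relative width under Rosenbaum's model.

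## 1 Introduction

An organization that plans to change how it lends, tests or admits should first show that the change is an improvement. It sees outcomes only for the cases it accepted, and its reviewers chose those cases using information missing from the data.

Guerdan et al. (2024) observed that part of the resulting uncertainty cancels when two policies are compared. The part that remains concerns cases that the proposal accepts and the status quo rejects. They bound it through a causal assumption, and note that intervals tend to be vacuous if the proposal also uses the hidden information. Their approach therefore leaves the conclusion dependent on an assumption about what the reviewers knew.

We ask how far that assumption can be replaced by measuring the status quo's disagreement *with itself*.

**Example 1.1 (Reviewers vs an algorithm).** A radiologist decides whether to order a biopsy, and an algorithm is proposed as a replacement. A few colleagues can read the same images independently. Only the first reading is acted on.

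**Example 1.2 (Reviewers vs assisted reviewers).** A lender proposes to show its officers a risk score. An assisted officer records a recommendation, but an unassisted officer still decides. Both policies use information that the analyst lacks.

With unlimited opinions, inverse sampling removes the confounding: the number of reviewers consulted until one accepts is an unbiased inverse propensity weight (Haldane, 1945; Neu and Bartók, 2016; Athey et al., 2026). A human review panel has a hard size limit, however. The regret is then only partially identified, and the problem is to find how large the panel and the sample must be.

Our contributions are as follows.

- We give the sharp uncertainty set for a fixed panel, allowing the proposal to depend on the confounder (§4).
- We show that this set shrinks geometrically in $M$ under Rosenbaum's model, without knowledge of its parameter. Its bounds remain valid if second reviewers are more lenient than the first (§5).
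- **As our main result, we determine the trade-off between panel size and sample size for every overlap profile, up to universal constants** (§6). For standard profiles, the necessary panel is roughly the square root of the one that truncated inverse sampling needs.

All proofs are in the appendices.

## 2 Related Work

Evaluation under selective labels has used differences in leniency between judges (Lakkaraju et al., 2017; Chen et al., 2025), sensitivity models (Rambachan et al., 2022; Guerdan et al., 2024), and worst-case bounds or ignorability (Liu et al., 2026). Each case receives one human decision in these designs. Ben-Michael et al. (2024) evaluate assisted reviewers by deploying the assistance in a randomized trial.

Agreement data have been used to calibrate bounds. Knaeble et al. (2024) constrain the variance of a latent propensity through twin concordance and solve a numerical program. Kolesár et al. (2026) calibrate disagreement between judges using judicial panels. The closest design is that of Athey et al. (2026), who replay a stochastic algorithm. They obtain unbiased weights by inverse sampling, and note that plug-in weights from a fixed number of replays are biased. We determine the best that any method can do under such a limit in the selective labels problem.

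Our tools come from the literature on unseen species. Moment lower bounds on the size of a population are classical (Harris, 1959; Mao and Lindsay, 2007). Section 4 applies them to two outcome classes whose total is known. Section 5 uses the Chebyshev extremal problem familiar from conjugate gradients.

Wu and Yang (2019) find the sample complexity of support size estimation under a hard lower bound on the probabilities. This is analogous to our simplest profile, a point mass. We use their pairing of polynomial estimators with moment matching. Polyanskiy and Wu (2019) express minimax risks of this kind as convex programs, and evaluate particular cases by complex analysis.

To our knowledge, an explicit solution for an arbitrary profile is new, as is its attainment by an interval that does not know the profile. The upper bound uses a product of kernels in the manner of Ingham (1934). The lower bound uses the logarithmic integral underlying Szegő's extremal theorem (Szegő, 1975).

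## 3 Preliminaries

A case has covariates $X$, unmeasured information $U$, a proposed action $T\in\{0,1\}$, and a potential outcome $Y=Y(1)\in\{0,1\}$. Their joint law is arbitrary, so $T$ may depend on $U$. The status quo accepts with unobserved probability $P=\pi_0(X,U)\in[0,1]$.

Let $D=D_0$ be the enacted decision, and let $D_1,D_2,\dots$ be second opinions. For $n$ i.i.d. cases we observe $(X,T,D,DY)$ and at most $M$ second opinions each.

**Assumption 3.1 (Independent review).** Given $(X,U,T,Y)$, the variables $D_0,D_1,\dots$ are i.i.d. Bernoulli$(P)$.

The assumption holds by design if reviewers are drawn from a pool with replacement and each gives the answer they would give if deciding alone. Let $U$ include the answers of the whole pool, so that $P$ is the fraction who would accept. Individual reviewers may be deterministic and may differ arbitrarily.

### 3.1 Problem Formulation

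Following Guerdan et al. (2024), write $v_y(t,j)=\Pr(T=t,D=j,Y=y)$. The accuracy regret is
$$R=\Pr(T=Y)-\Pr(D=Y)=v_1(1,0)-v_0(1,0)+v_0(0,1)-v_1(0,1).$$

The terms $v_y(t,1)$ are identified. Of the others, only $v_y(1,0)$ enters utility regrets, the positive predictive value regret, and the signs of the true and false positive rate regrets. The sizes of the last two, and the negative predictive value regret, also involve $v_y(0,0)$.

Define $\nu_{ty}(A)=\Pr(T=t,Y=y,P\in A)$, and write $\|\nu_{ty}\|$ for its mass. Then
$$v_y(t,1)=\int p\,d\nu_{ty},\qquad v_y(t,0)=\|\nu_{ty}\|-v_y(t,1).$$
Without second opinions, $v_y(t,0)$ can lie anywhere in $[0,\rho_t]$, where $\rho_t=\Pr(T=t,D=0)$.

### 3.2 Overlap Profiles

**Definition 3.2 (Profile).** A *profile* is any distribution function $F$ on $[0,1]$ with $F(1/4)=1$. The class $\mathcal P_t(F)$ consists of the laws satisfying $\Pr(T=t,P\le p)\le F(p)$ for all $p$.

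A profile limits how many cases have a small chance of acceptance. It does not restrict the relation between $P$ and $Y$, and every law has a profile.

Fix $\varepsilon\in(0,1]$. Let $J=\lfloor\log_2(1/\varepsilon)\rfloor$ and $q_i=\min\{p:F(p)\ge2^i\varepsilon\}$ for $0\le i\le J$. Define
$$S=\sum_{i=0}^J\frac1{\sqrt{q_i}},\qquad V=\sum_{i=0}^J\frac{2^i\varepsilon}{q_i},\qquad n_a(M)=\frac V{\varepsilon^2}+\frac{S^2}{\varepsilon}\exp\Big(\frac{aS^2}{M}\Big).$$

Statements involving $S$ and $V$ assume $q_0>0$. Otherwise the class allows a mass $\varepsilon$ that nobody accepts, whose labels can be changed undetectably.

## 4 Regret Bound Identification with a Fixed Panel

In this section and the next, let $M=2d-1$ be odd. For each $(t,y)$ define the observable quantities
$$c_j=\Pr(T=t,\ Y=y,\ D_0=\dots=D_{j-1}=1\mid X),\qquad 1\le j\le 2d.$$
Put $c=(c_1,\dots,c_d)^\top$ and $H=(c_{i+j})_{i,j=1}^d$. With $H^+$ the pseudoinverse, define
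$$\underline v_y(t)=\mathbb E\big[c^\top H^+c-c_1\big].$$

**Theorem 4.1 (Sharp uncertainty set).** *The values of $(v_y(t,0))_{t,y}$ compatible with Assumption 3.1 and the observed law are exactly those satisfying*
$$v_y(t,0)\ge\underline v_y(t),\qquad v_0(t,0)+v_1(t,0)=\rho_t\qquad\text{for all }t,y.$$

For $M=1$ the bound is $\mathbb E[c_1(1-a)/a]$, where $a=c_2/c_1$ is the rate at which a second reviewer confirms an acceptance. Frequent disagreement about accepted cases implies that many similar cases were rejected.

A lower bound for one label is an upper bound for the other. Optimizing any regret over the resulting rectangle gives its sharp $\delta$-regret interval.

## 5 Mapping Causal Assumptions to Panel Sizes

Theorem 4.1 needs no sensitivity model. If one happens to hold, it guarantees that the interval is short. Let $w_t=\rho_t-\underline v_0(t)-\underline v_1(t)$ be the width for $v_1(t,0)$, and let $\mathrm{Ch}_d$ be the Chebyshev polynomial of degree $d$.

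**Theorem 5.1 (Adaptation to Rosenbaum's model).** *Suppose that $P/(1-P)\in[o(X),\Gamma o(X)]$ for some $\Gamma>1$ and positive function $o$. Then*
$$w_t\le\frac{\rho_t}{\mathrm{Ch}_d\big(\frac{\Gamma+1}{\Gamma-1}\big)^2}\le4\rho_t\Big(\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}\Big)^{M+1}.$$
*For every $\Gamma$ and $d$, the factor in the first inequality is the best possible.*

Thus $O(\sqrt\Gamma\log(1/\varepsilon))$ opinions reduce the width by a factor $\varepsilon$, however small the selection rate. The marginal sensitivity model with parameter $\Lambda$, imposed on $U$, is covered by $\Gamma=\Lambda^2$.

Reviewers may behave differently when their opinion has no consequence. Only one direction of change threatens the bounds.

**Proposition 5.2 (Imperfect second opinions).** *Modify Assumption 3.1 so that $D_1,D_2,\dots$ have acceptance probability $P'$, where $P(1-P')\le\Lambda P'(1-P)$. Then $v_y(t,0)\ge\underline v_y(t)/\Lambda$.*

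If $P'\ge P$, the bounds hold unchanged. If $P'=\Pr(D=1\mid X)$, the proposition recovers the marginal sensitivity lower bound used by Guerdan et al. (2024). That model corresponds to a second reviewer who sees only $X$.

## 6 Regret Bound Estimation

### 6.1 An Adaptive Interval

Below, $\overline Z$ is a sample mean and $\mathbb E_\nu$ is expectation under a candidate law $\nu=(\nu_{ty})$ of $(T,Y,P)$.

> **Algorithm 1 (Bounded-panel regret interval).**
> **Input:** cap $M$, accuracy $\varepsilon$, level $\alpha\in(0,1)$. Set $\lambda=\log(40/\alpha)$ and $m=\min\{\lfloor M/3\rfloor,\lfloor n\varepsilon/\lambda\rfloor\}$. Assume $m\ge1$.
>
> 1. For each accepted case, collect opinions until one accepts. If the first $m$ all reject, collect exactly $2m$ more and let $K$ count the acceptances among them.
> 2. With $N=\min\{j\ge1:D_j=1\}$, compute
> $$I_{ty}=\mathbf 1\{T=t,D=1,Y=y\},\quad W_{ty}=I_{ty}\min(N,2m),\quad B_{tyk}=I_{ty}\mathbf 1\{N>m,K=k\}.$$
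> 3. Let $\mathcal C$ be the set of laws $\nu$ satisfying, for all $t,y$ and $0\le k\le m$,
> $$\Big|\sqrt{\overline Z}-\sqrt{\mathbb E_\nu Z}\Big|\le\sqrt{\lambda/n}\quad\text{for } Z\in\{T,I_{ty}\},$$
> $$\Big|\sqrt{\overline{B_{tyk}}}-\sqrt{\mathbb E_\nu B_{tyk}}\Big|\le\sqrt{(\lambda+k)/n},$$
> $$\big|\overline{W_{ty}}-\mathbb E_\nu W_{ty}\big|\le\sqrt{2\lambda\overline{W_{ty}^2}/n}+5m\lambda/n.$$
> 4. Report the range of the regret over $\mathcal C$.

Each constraint confines a linear function of finitely many moments of $\nu$ to an interval. The algorithm fits no nuisance function and does not use $F$.

**Theorem 6.1 (Upper bound).** *Under Assumption 3.1, Algorithm 1 uses at most $M$ opinions on any case, and fewer than $1.5$ per case in expectation. There is a universal constant $C$ such that both statements below hold with probability at least $1-\alpha$.*

1. *The true law belongs to $\mathcal C$.*
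2. *If the true law is in $\mathcal P_t(F)$, $M\ge8S$ and $n\ge2\lambda\,n_{68}(M)$, then every $\nu\in\mathcal C$ gives $v_y(t,0)$, $v_y(0,1)$ and $v_y(1,1)$ to within $C\varepsilon$, for both $y$.*

In particular, the interval for $R$ has length $O(\varepsilon)$ on $\mathcal P_1(F)$. The other measures in §3.1 inherit this rate from the statistics they involve, provided their denominators are bounded below.

### 6.2 A Matching Lower Bound

**Theorem 6.2 (Lower bound).** *Fix any $F$, $\varepsilon$ and $1\le M\le\infty$, and let $a_0=2\cdot10^{-5}$. Let $\widehat R$ be any estimator that knows $F$ and sees all $M$ opinions on every case. Then*
$$\sup_{\mathcal P_1(F)}\Pr\big(|\widehat R-R|\ge\varepsilon/6\big)\ge\tfrac14$$
*under each of the following conditions:*

1. *$M+1\le S/6$, whatever $n$ is;*
2. *$n\le n_{a_0}(M)/400$;*
3. *$n\le V/(2\varepsilon^2)$, even if $U$ and $\pi_0$ are also revealed.*

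The theorem covers every adaptive rule for requesting opinions, since such a rule sees only part of these data. It also shows that Algorithm 1 loses only constants by not knowing $F$ and by remaining valid outside $\mathcal P_1(F)$.

### 6.3 Two Critical Panel Sizes

Comparison becomes possible at a panel size of order $S$. At a second size, confounding ceases to affect the order of the sample complexity.

**Corollary 6.3.** *Let $M_\star=S^2/\log\big(4V/(\varepsilon S^2)\big)$. If $M\ge68M_\star$, the conditions on $M$ and $n$ in Theorem 6.1 hold for $n\ge10\lambda V/\varepsilon^2$. Conversely, if some estimator escapes the conclusion of Theorem 6.2 with $n\le AV/\varepsilon^2$, where $A\ge1$, then $M\ge a_0S^2/\log\big(400AV/(\varepsilon S^2)\big)$.*

The table gives orders of magnitude as $\varepsilon\to0$, with $L=\log(1/\varepsilon)$. Its last column is the cap at which truncated inverse sampling reduces its worst-case bias $\int(1-p)^{M+1}dF$ to $\varepsilon$.

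| Profile | $S$ | $M_\star$ | $V/\varepsilon^2$ | Truncation |
|---|---|---|---|---|
| $P\ge p_0$ | $L/\sqrt{p_0}$ | $L/p_0$ | $1/(p_0\varepsilon^2)$ | $L/p_0$ |
| $(4p)^\beta,\ \beta>1$ | $\varepsilon^{-1/(2\beta)}$ | $\varepsilon^{-1/\beta}/L$ | $\varepsilon^{-2}$ | $\varepsilon^{-1/\beta}$ |
| $4p$ | $\varepsilon^{-1/2}$ | $1/(\varepsilon\log L)$ | $L/\varepsilon^2$ | $1/\varepsilon$ |
| $(4p)^\beta,\ \beta<1$ | $\varepsilon^{-1/(2\beta)}$ | $\varepsilon^{-1/\beta}$ | $\varepsilon^{-1-1/\beta}$ | $\varepsilon^{-1/\beta}$ |

Uncertainty cancellation can make comparison possible where evaluation is not. Suppose $\Pr(T=1\mid X,U)\le\kappa P$ with $\kappa\ge4$. Then the law lies in $\mathcal P_1(F)$ for $F(p)=\min(1,\kappa p)$, so a panel of size $O(\sqrt{\kappa/\varepsilon})$ suffices for the regret. Yet if $\Pr(P=0)>0$, no panel identifies the accuracy of either policy.

## 7 Numerical Illustration

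The numbers in this section are computed from formulas. The table gives the worst-case fraction of the no-assumption width that remains in Theorem 5.1.

| | $M=1$ | $M=3$ | $M=5$ |
|---|---|---|---|
| $\Gamma=2$ | 0.111 | 0.0035 | 0.0001 |
| $\Gamma=4$ | 0.360 | 0.048 | 0.0055 |
| $\Gamma=9$ | 0.640 | 0.221 | 0.061 |

For an example with unbounded odds, let $P$ be uniform, $\Pr(Y=1\mid P)=P$ and $T\equiv1$. The true regret is $-1/6$. Ignoring confounding gives $+1/6$, and the no-assumption interval is $[-1/2,1/2]$.

Theorem 4.1 gives $[-0.278,0.167]$ for $M=1$, $[-0.194,0]$ for $M=3$, and $[-0.177,-0.067]$ for $M=5$. Bounds from truncated inverse sampling first exclude zero at $M=10$.

## 8 Conclusion

A bounded panel can replace a sensitivity parameter, and its cost is determined by two sums over the quantiles of the acceptance probability.

The result has limits. It requires additional reviews by people with access to the original information. The constants in Theorems 6.1 and 6.2 are universal but far apart, and the lower bound is a worst case over a profile class. Theorem 5.1 shows that covariates can reduce the panel needed for identification. Their optimal finite-sample use remains open.

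## Impact Statement

The design changes no decision, but it exposes case files to more reviewers and consumes their time. It cannot reveal outcomes for people whom every reviewer rejects, and the interval retains that uncertainty.

## References

- Athey, S., Imbens, G. and Ji, Z. (2026). Estimating causal effects from data generated by stochastic algorithms. arXiv:2607.05792.
- Ben-Michael, E., Greiner, D. J., Huang, M., Imai, K., Jiang, Z. and Shin, S. (2024). Does AI help humans make better decisions? arXiv:2403.12108.
- Chen, J., Li, Z. and Mao, X. (2025). Learning with selectively labeled data from multiple decision-makers. *ICML*.
- Guerdan, L., Coston, A., Holstein, K. and Wu, Z. S. (2024). Predictive performance comparison of decision policies under confounding. *ICML*.
- Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika* 33.
- Harris, B. (1959). Determining bounds on integrals with applications to cataloging problems. *Ann. Math. Statist.* 30.
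- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.
- Knaeble, B., Osting, B. and Tshiaba, P. (2024). Partial identification of the average treatment effect with stochastic counterfactuals and discordant twins. arXiv:2407.19057.
- Kolesár, M., Montiel Olea, J. L. and Roth, J. (2026). Evaluating counterfactual policies using instruments. arXiv:2512.24096.
- Lakkaraju, H., Kleinberg, J., Leskovec, J., Ludwig, J. and Mullainathan, S. (2017). The selective labels problem. *KDD*.
- Liu, Y., Molinari, F. and Velez, A. (2026). Identification and inference for algorithmic frontiers with selective labels. arXiv:2606.14977.
- Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. *Ann. Statist.* 35.
- Neu, G. and Bartók, G. (2016). Importance weighting without importance weights. *JMLR* 17.
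- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Rambachan, A., Coston, A. and Kennedy, E. (2022). Robust design and evaluation of predictive algorithms under unobserved confounding. arXiv:2212.09844.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

## Appendix A. Asymptotic Regret Bounds

### A.1 Proof of Theorem 4.1

Condition on $X=x$, fix $(t,y)$, and let $\nu$ be the conditional version of $\nu_{ty}$. Then $c_j=\int p^jd\nu$. For $g_a(p)=\sum_{j=1}^da_jp^j$,
$$\int(1-g_a)^2d\nu=\|\nu\|-2a^\top c+a^\top Ha.$$
This quadratic is bounded below, so $c$ lies in the range of $H$ and the minimum occurs at $a=H^+c$. With $\ell=c^\top H^+c$, we obtain
$$\|\nu\|-\ell=\min_{\deg h\le d,\ h(0)=1}\int h^2d\nu\ \ge0.\tag{1}$$
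Hence $\|\nu\|-c_1\ge\ell-c_1$. Averaging over $X$ proves validity.

For sharpness we use Gauss quadrature (Szegő, 1975, §3.4). Every finite measure on $(0,1]$ shares its moments of orders $0,\dots,2d-1$ with a measure having at most $d$ atoms, all in $(0,1]$. The atoms and weights are Borel functions of those moments.

Apply this to $p\,d\nu$ and divide by $p$. The resulting measure $\nu^*_{ty}$ has the same $c_1,\dots,c_{2d}$. Some $h$ in (1) vanishes at all of its atoms, so its mass is $\ell_{ty}$.

Let $s_t=\Pr(T=t\mid x)-\ell_{t0}-\ell_{t1}\ge0$. For $\theta_t\in[0,1]$, take $U=P$ and use the conditional measures
$$\nu^*_{t1}+\theta_ts_t\delta_0,\qquad\nu^*_{t0}+(1-\theta_t)s_t\delta_0.$$
Every observable conditional probability is a linear combination of the $c_j$ and $\Pr(T=t\mid x)$, so the observed law is unchanged. Varying $(\theta_0,\theta_1)$ sweeps out the stated set. ∎

### A.2 Proof of Theorem 5.1

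By (1), $w_t=\sum_y\mathbb E\min_h\int h^2d\nu$. Write $o=o(x)$ and $z=p/((1-p)o)$. The polynomials in (1) are exactly those of the form $h(p)=(1-p)^d\tilde h(z)$ with $\deg\tilde h\le d$ and $\tilde h(0)=1$.

Let $G(z)=\mathrm{Ch}_d\big(\frac{\Gamma+1-2z}{\Gamma-1}\big)$ and take $\tilde h=G/G(0)$. On the support we have $z\in[1,\Gamma]$, so $h^2\le(1-p)/G(0)^2$. Integration gives the first inequality. The second follows from $G(0)\ge\frac12\big(\frac{\sqrt\Gamma+1}{\sqrt\Gamma-1}\big)^d$.

For optimality, let $1=z_0<\dots<z_d=\Gamma$ satisfy $G(z_j)=(-1)^j$, and let $L_j$ be their Lagrange basis. Since $L_j(0)$ has sign $(-1)^j$, we have $\sum_j|L_j(0)|=G(0)$.

Take $X$ constant, $T\equiv Y\equiv1$, and odds $oz_j$ with probability $|L_j(0)|/G(0)$. Every admissible $\tilde h$ satisfies
$$1=\sum_jL_j(0)\tilde h(z_j)\le G(0)\,(\mathbb E\tilde h^2)^{1/2}.$$
Therefore $w_1\ge(1+\Gamma o)^{-2d}G(0)^{-2}$. Let $o\downarrow0$. ∎

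### A.3 Proof of Proposition 5.2

Now $c_j=\mathbb E[\mathbf 1\{T=t,Y=y\}P(P')^{j-1}\mid X]$. Take $a=H^+c$ and define the polynomial $\psi=(2g_a-g_a^2)/p-1$. Then
$$c^\top H^+c-c_1=\mathbb E[\mathbf 1\{T=t,Y=y\}P\psi(P')\mid X],$$
and $\psi(p)\le(1-p)/p$ on $(0,1]$.

If $P>0$, the hypothesis forces $P'>0$ and gives $P\psi(P')\le\Lambda(1-P)$. The same inequality is trivial if $P=0$. Taking expectations finishes the proof. ∎

## Appendix B. Proof of the Upper Bound

Write $\mathrm{bin}_{m,k}(p)=\binom mkp^k(1-p)^{m-k}$ and $\iota(p)=\#\{i:q_i\le p\}$. Given $T=t$, $Y=y$ and $P=p$,
$$\mathbb EW_{ty}=1-(1-p)^{2m},\qquad\mathbb EB_{tyk}=p(1-p)^m\,\mathrm{bin}_{2m,k}(p).\tag{2}$$

Given $P=p$, the expected number of opinions is
$$1+(2mp-1)(1-p)^m\le1+2e^{-3/2}<1.5.$$
The maximum number is $3m\le M$.

### B.1 Coverage

For $Z\in[0,1]$ with mean $\mu$, Hoeffding (1963, Theorem 1) bounds the tail of $\overline Z$ beyond $z$ by $e^{-n\,\mathrm{kl}(z,\mu)}$. Since $\mathrm{kl}(z,\mu)\ge(\sqrt z-\sqrt\mu)^2$,
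$$\Pr\Big(\big|\sqrt{\overline Z}-\sqrt\mu\big|>\sqrt{x/n}\Big)\le2e^{-x}.$$
Apply this with $x=\lambda$ to $T$, $I_{ty}$ and $W_{ty}^2/(4m^2)$, and with $x=\lambda+k$ to $B_{tyk}$.

Bernstein's inequality gives, except with probability $2e^{-\lambda}$ for each $(t,y)$,
$$|\overline{W_{ty}}-\mathbb EW_{ty}|\le\sqrt{2\lambda\mathbb EW_{ty}^2/n}+2m\lambda/n.$$

The total failure probability is at most $2\big(13+4/(1-e^{-1})\big)e^{-\lambda}\le\alpha$. We work on the complementary event. There $\sqrt{\overline{W_{ty}^2}}$ and $\sqrt{\mathbb EW_{ty}^2}$ differ by at most $2m\sqrt{\lambda/n}$. Hence the true law $\nu$ lies in $\mathcal C$, and the radius of the last constraint is at most
$$\sqrt{2\lambda\mathbb EW_{ty}^2/n}+8m\lambda/n.\tag{3}$$

### B.2 Consequences of the profile

Assume the hypotheses of part 2. Put $\mu=\nu_{t0}+\nu_{t1}$ and $\xi=S^2/m$.

We have $\mu([0,q_i))\le2^i\varepsilon$ and $\|\mu\|\le1<2^{J+1}\varepsilon$. Splitting $[0,1]$ at the $q_i$ shows that every nonincreasing $\varphi\ge0$ satisfies
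$$\int\varphi\,d\mu\le\varepsilon\varphi(0)+\sum_{i=0}^J2^{i+1}\varepsilon\,\varphi(q_i).\tag{4}$$

The $q_i$ are nondecreasing, so $q_i\ge(i+1)^2/S^2$. Using $j^2/(2\xi)\ge j-\xi/2$, we get
$$\int e^{-mp/2}d\mu\le\varepsilon\sum_{j\ge0}2^je^{-j^2/(2\xi)}\le4\varepsilon e^{\xi/2}.\tag{5}$$

Given $P=p$, we have $p\,\mathbb E\min(N,2m)^2\le\min(2/p,2m)$. So (4) gives $\mathbb EW_{ty}^2\le2m\varepsilon+4V$.

Fix $\nu'\in\mathcal C$ and write $\mathbb E'$ for its expectation. We have $m\lambda/n\le\varepsilon$, $n\ge2\lambda V/\varepsilon^2$ and $V>2$. The constraints and (3) then yield
$$|\mathbb E'W_{ty}-\mathbb EW_{ty}|\le22\varepsilon,\qquad|\mathbb E'Z-\mathbb EZ|\le2\varepsilon\quad\text{for }Z=T\text{ and all four }I\text{ variables}.\tag{6}$$

### B.3 A product kernel

**Lemma B.1.** *There is a polynomial $r\ge0$ on $[0,1]$ with $\int r\,d\mu\le7\varepsilon$ and $\big|\int(1-r)\,d(\nu'_{ty}-\nu_{ty})\big|\le C_1\varepsilon$ for both $y$, where $C_1$ is universal.*

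*Proof.* If $m\ge S^2$, take $r=(1-p)^{2m}$ and use (2), (5) and (6).

Suppose $m<S^2$. Since $n\varepsilon/\lambda\ge2S^2$ and $S\ge2$, we must have $m=\lfloor M/3\rfloor\ge M/4\ge2S$.

*Construction.* The Fejér polynomial $\Phi_d$ is defined by
$$\Phi_d(\sin^2\theta)=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^2,\qquad\text{equivalently}\quad\Phi_d(p)=\prod_{j=1}^{d-1}\Big(1-\frac p{\sin^2(j\pi/d)}\Big).$$
On $[0,1]$ it satisfies $0\le\Phi_d(p)\le\min\{1,1/(d^2p)\}$. For $x=\sinh^2s$ with $s>0$,
$$\Phi_d(-x)=\Big(\frac{\sinh ds}{d\sinh s}\Big)^2\le e^{2(d-1)s}\le e^{2(d-1)\sqrt x}.$$

Set
$$d_i=\lceil2/\sqrt{q_i}\rceil,\qquad f=\prod_{i=0}^J\Phi_{d_i},\qquad r=(1-p)^{2m}f.$$
Then $\deg f<2S\le m$ and $f(-x)\le e^{4S\sqrt x}$. The $i$th factor is at most $1/4$ on $[q_i,1]$, so $0\le f\le4^{-\iota}$. By (4), $\int r\,d\mu\le2\varepsilon$.

*Representation by observed statistics.* Let $g=(1-f)/p=\sum_jg_jp^j$. All roots of $f$ are positive and $f(0)=1$, so $\sum_j|g_j|x^j=(f(-x)-1)/x$ for $x>0$.

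With $(k)_j$ the falling factorial, we have $g=\sum_{k=0}^m\gamma_k\,\mathrm{bin}_{m,k}$, where $\gamma_k=\sum_jg_j(k)_j/(m)_j$. Since $(k)_j/(m)_j\le x^j$ for $x=(k+1)/m$,
$$|\gamma_k|\le me^{4\sqrt{\xi(k+1)}}\le me^{8\xi+(k+1)/2}.$$

Put $u_k=\gamma_k\binom mk/\binom{2m}k$. Then $(1-p)^mg=\sum_{k=0}^mu_k\,\mathrm{bin}_{2m,k}$. The ratio of binomial coefficients is at most $2^{-k}$, so
$$|u_k|\le2me^{8\xi}(5/6)^k.$$
Because $1-r=1-(1-p)^{2m}+p(1-p)^{2m}g$, equation (2) gives
$$\int(1-r)\,d\nu_{ty}=\mathbb EW_{ty}+\sum_{k=0}^mu_k\,\mathbb EB_{tyk},\tag{7}$$
and likewise for $\nu'$.

*Sampling error.* By (5) and $xe^{-x/2}\le1$,
$$\mathbb EB_{tyk}\le\int pe^{-mp}d\mu\le4\varepsilon e^{\xi/2}/m.$$
Both $\nu$ and $\nu'$ lie in $\mathcal C$, so
$$|\mathbb E'B_{tyk}-\mathbb EB_{tyk}|\le4\sqrt{\mathbb EB_{tyk}(\lambda+k)/n}+4(\lambda+k)/n.$$

Use $\lambda+k\le\lambda(k+1)$ and sum against the geometric bound on $|u_k|$. For a universal $C_2$,
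$$\sum_k|u_k|\,|\mathbb E'B_{tyk}-\mathbb EB_{tyk}|\le C_2\big(\sqrt{\varepsilon\tau}+\tau\big),\qquad\tau=\lambda me^{17\xi}/n.$$
Finally, $m<S^2$ and $\xi\le4S^2/M$ give $\tau\le\lambda S^2e^{68S^2/M}/n\le\varepsilon$. Combine this with (6) and (7). ∎

### B.4 Completing the proof of Theorem 6.1

The candidate $\nu'$ need not obey any profile. Nonnegativity of $r$ is enough: for both labels,
$$\|\nu'_{ty}\|\ge\int(1-r)\,d\nu'_{ty}\ge\|\nu_{ty}\|-(7+C_1)\varepsilon.$$

By (6), the sums of these masses over $y$ differ by at most $2\varepsilon$. The lower bound for the other label therefore gives $\|\nu'_{ty}\|\le\|\nu_{ty}\|+(9+C_1)\varepsilon$. Since $v_y(t,1)=\mathbb EI_{ty}$ and $v_y(t,0)=\|\nu_{ty}\|-\mathbb EI_{ty}$, the theorem follows from (6). ∎

## Appendix C. Proof of the Lower Bound

All constructions have constant $X$ and $T\equiv1$, so $R=\mathbb E[(1-P)(2Y-1)]$. By Le Cam's two-point argument, it suffices to find two laws in $\mathcal P_1(F)$ whose regrets differ by more than $\varepsilon/3$ and whose samples are within total variation distance $1/2$.

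### C.1 Proof of Theorem 6.2, part 3

Let $U=i$ and $P=q_i$ with probability $2^{i-1}\varepsilon$, for $0\le i\le J$. Put the remaining mass at $P=1$, $Y=0$. The masses up to index $i$ sum to less than $2^i\varepsilon\le F(q_i)$, so the profile is respected.

Under the two laws, let $Y\mid U=i$ be Bernoulli$(1/2\pm\eta_i)$, where $\eta_i=\varepsilon/(4Vq_i)$. We have $\eta_i\le1/4$ because $V\ge\varepsilon/q_0$. The regrets differ by
$$4\sum_i2^{i-1}\varepsilon(1-q_i)\eta_i\ge3\varepsilon/8.$$

Even with $U$ observed, only revealed labels distinguish the laws. The Kullback–Leibler divergence per case is at most
$$\sum_i2^{i-1}\varepsilon\,q_i\,\frac{4\eta_i^2}{1/4-\eta_i^2}\le\frac{2\varepsilon^2}{3V}.$$
For $n\le V/(2\varepsilon^2)$, Pinsker's inequality bounds the total variation distance by $\sqrt{1/6}<1/2$. ∎

### C.2 Moment matching under a profile

For $b\in(0,1]$ let $S_b=\sum_{i:\,q_i\le b/4}q_i^{-1/2}$.

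**Lemma C.1.** *Let $d$ be an integer with $1\le d\le\sqrt b\,S_b/6$. There is a finitely supported signed measure $\sigma$ on $[q_0,b]$ such that*

- *$\int h\,d\sigma=\frac\varepsilon2h(0)$ for every polynomial $h$ of degree at most $d$;*
- *$|\sigma|([0,p])\le F(p)$ for all $p$;*
- *$\|\sigma\|:=|\sigma|([0,1])\le8^d\varepsilon/2$.*

*Proof.* Write $a=q_0$. Since $S_b>0$, we have $a\le b/4$. Let $\bar\iota=\min(\iota,3d)$ and $\mathcal I=\{i<3d:q_i\le b/4\}$. Either $\mathcal I$ contains every index in $S_b$, or it has $3d$ indices that each contribute at least $2/\sqrt b$. In both cases
$$\sum_{i\in\mathcal I}q_i^{-1/2}\ge6d/\sqrt b.\tag{8}$$

We claim that every $h$ of degree at most $d$ satisfies
$$|h(0)|\le\sup_{p\in[a,b]}2^{\bar\iota(p)}|h(p)|.\tag{9}$$
Normalize the right side to $1$. Define
$$p(z)=\frac{a+b}2-\frac{b-a}4\Big(z+\frac1z\Big),\qquad\zeta=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$
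Then $p(\zeta)=0$ and $p(e^{\mathrm i\theta})=a+(b-a)\sin^2(\theta/2)$.

Let $\omega$ be the Poisson measure of $\zeta$ on the unit circle. The function $z^dh(p(z))$ is a polynomial, so its log-modulus is subharmonic. Hence
$$\log|h(0)|\le d\log\frac1\zeta+\int\log|h(p(z))|\,d\omega\le d\log\frac1\zeta-\log2\sum_{i\in\mathcal I}\omega(p\ge q_i).\tag{10}$$

Integrating the Poisson kernel gives $\omega(|\theta|\le\theta_0)=\frac2\pi\arctan\big(\sqrt{b/a}\,\tan(\theta_0/2)\big)$. For $a\le q\le b/4$ it follows that
$$\omega(p\ge q)=\frac2\pi\arcsin\sqrt{\frac{a(b-q)}{q(b-a)}}\ge\frac{\sqrt3}\pi\sqrt{\frac aq}.$$

Convexity of $\log\frac{1+x}{1-x}$ on $[0,1/2]$ gives $\log(1/\zeta)\le2\log3\,\sqrt{a/b}$. By (8), the right side of (10) is at most
$$d\sqrt{a/b}\,\Big(2\log3-\frac{6\sqrt3\log2}\pi\Big)<0.$$
This proves (9).

Now consider the functionals $h\mapsto s\,h(p)$, with $p\in[a,b]$ and $|s|\le2^{\bar\iota(p)}$, on polynomials of degree at most $d$. They form a symmetric set, which is compact because $\bar\iota$ is upper semicontinuous. By (9) and the separating hyperplane theorem, its convex hull contains $h\mapsto h(0)$.

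Write this convex combination as $h(0)=\sum_j\theta_js_jh(p_j)$, and take $\sigma=\frac\varepsilon2\sum_j\theta_js_j\delta_{p_j}$. Since $\bar\iota$ is nondecreasing, $|\sigma|([0,p])\le\frac\varepsilon22^{\bar\iota(p)}$. This is at most $8^d\varepsilon/2$. For $p\ge q_0$ it is also at most $2^{\iota(p)-1}\varepsilon\le F(q_{\iota(p)-1})\le F(p)$, and $\sigma$ has no mass below $q_0$. ∎

Given $\sigma=\sigma^+-\sigma^-$, define two laws with $U=P$ by
$$\nu_{11}=\sigma^\pm,\qquad\nu_{10}=\sigma^\mp+(1-\|\sigma\|)\delta_1.$$
Both lie in $\mathcal P_1(F)$. Their regrets are $\pm\int(1-p)\,d\sigma=\pm\varepsilon/2$.

They have the same distribution of $P$, so they agree on rejected cases. For finite $M$, the total variation distance for one case is therefore
$$\Delta=\sum_{k=0}^M\Big|\int p\,\mathrm{bin}_{M,k}(p)\,d\sigma\Big|.\tag{11}$$

### C.3 Proof of Theorem 6.2, parts 1 and 2

For part 1, take $b=1$ and $d=M+1$, noting that $S_1=S$. Each integrand in (11) has degree at most $d$ and vanishes at zero. Hence $\Delta=0$.

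For part 2 we may assume $M+1>S/6$, so that $S<12M$. Let $d=\lfloor S^2/(30000M)\rfloor$. We first show that the conclusion holds whenever
$$n\le2^dS^2/(162\varepsilon).\tag{12}$$
By Cauchy–Schwarz,
$$\Big(\sum_{i\ge d}q_i^{-1/2}\Big)^2\le2^{1-d}V/\varepsilon.\tag{13}$$

*Case 1: $\sum_{i\ge d}q_i^{-1/2}\ge S/3$.* This includes $d=0$, and hence $M=\infty$. By (13), $V/(2\varepsilon^2)\ge2^dS^2/(36\varepsilon)$, so part 3 applies.

*Case 2: $\sum_{i\ge d}q_i^{-1/2}<S/3$.* Here $d\ge1$. Set $b=(12d/S)^2$, which is at most $1$ because $S<12M$.

An index with $q_i>b/4$ contributes less than $S/(6d)$ to $S$. Such indices contribute less than $S/6$ in total over $i<d$, and less than $S/3$ over $i\ge d$. Thus $S_b>S/2$, and Lemma C.1 applies.

The absolute coefficients of $p^j$ in $\mathrm{bin}_{M,k}$ sum over $k$ to $2^j\binom Mj$. The moments of $\sigma$ of orders $1,\dots,d$ vanish. So (11) gives
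$$\Delta\le\|\sigma\|\,b\sum_{j\ge d}\frac{(2Mb)^j}{j!}\le\frac\varepsilon2\,8^d\,b\,100^{-d}e^{200Mb}.$$
Now $200Mb=28800Md^2/S^2\le d$ and $8e/100<1/4$. Using $d^2\le\frac98\,2^d$,
$$\Delta\le72\,d^24^{-d}\varepsilon/S^2\le81\cdot2^{-d}\varepsilon/S^2.$$
Under (12), the distance between the $n$-case samples is at most $n\Delta\le1/2$.

Finally, $2^d\ge\frac12e^{a_0S^2/M}$. Together with part 3, the conclusion holds for all $n$ up to
$$\max\Big\{\frac V{2\varepsilon^2},\ \frac{S^2e^{a_0S^2/M}}{324\,\varepsilon}\Big\}\ge\frac{n_{a_0}(M)}{400}.\qquad∎$$

### C.4 Proof of Corollary 6.3

The definitions and (13) with $d=0$ give $1/2\le V/(\varepsilon S^2)\le2^J$. Since $S\ge2(J+1)$, we have $0<\log\big(4V/(\varepsilon S^2)\big)\le S$, and so $M_\star\ge S$. Therefore $M\ge68M_\star$ implies both $M\ge8S$ and $n_{68}(M)\le5V/\varepsilon^2$.

Conversely, part 2 of Theorem 6.2 forces $(S^2/\varepsilon)e^{a_0S^2/M}\le400AV/\varepsilon^2$. Rearranging gives the claim. ∎
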